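# Finite Probabilistic Shields of Near-Optimal Size under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield restricts a Reinforcement Learning (RL) agent so that its probability of ever reaching an unsafe state is at most a given threshold. The known shields that also preserve optimality have a continuum of memory states, and their optimality proofs require the safety-relevant state to be observed. We remove both requirements. Consider a finite partially observable Markov decision process in which at most $w$ safe states share an observation, and assume Slater's condition. We construct a finite shield that meets the threshold exactly and loses at most $\varepsilon$ in normalised return, for all reward functions simultaneously. It has $\tilde O(\varepsilon^{-(w+1)/2})$ memory states. We prove that this exponent is optimal for every $w$, even among randomised shields, whereas keeping one risk budget per hidden state can require $\Omega(\varepsilon^{-w})$ memory states. We also show that Slater's condition and a doubly exponential dependence on $w$ are unavoidable.

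## 1 Introduction

An agent that learns by trial and error will try dangerous actions unless something prevents it. A shield does so by limiting the agent's choices, ideally without excluding good behaviour. Hamel-De le Court, Belardinelli and Goodall (2025), cited below as HBG, achieve this for a finite Markov decision process (MDP) with a bound $p$ on the probability of reaching an unsafe state. Their shield attaches a real-valued safety level to each state, and is built from an upper bound $\beta$ on the minimal risk. Their main theorem says that, under Slater's condition, the best return inside the shield tends to the constrained optimum as $\beta$ tends to the minimal risk. This leaves open how much a shield must remember, and what can be done when the state is hidden.

**Contributions.** We answer both questions for partially observable MDPs (POMDPs). The *width* $w$ of a POMDP is the largest number of safe states with a common observation, so the setting of HBG has $w=1$.

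1. We define a shield whose safety levels are functions of the hidden-state distribution, and show that every agent in it is safe (Theorem 1).
2. We extend the optimality theorem of HBG to all finite POMDPs, and show that $\tilde O(\varepsilon^{-(w+1)/2})$ levels suffice for a loss of $\varepsilon$ (Theorem 2).
3. We show that no shield has a better exponent, and that linear levels cannot do better than the exponent $w$ (Theorem 3).
4. We show that the dependence on $w$ must be doubly exponential, and that without Slater's condition there may be no finite safe shield (Theorem 4).

Section 2 fixes notation. Section 3 presents the shield and the results, and Section 4 explains how to compute the shield. All proofs are in the appendix.

### 1.1 Related Work

**Shielding.** Shields for RL go back to Alshiekh et al. (2018). The strongest successor of the HBG theorem that we know is due to Hamel-De le Court et al. (2026). They bound the loss linearly in the error of $\beta$, and they handle uncertain transition probabilities, which we do not. Their shield still stores a real number, and its optimality requires the observed history to determine the concrete one. Hamel-De le Court, Ohlmann and Belardinelli (2025) give a model-free variant. Heck et al. (2026) show that shields which only filter the agent's action choices cannot be both safe and maximally permissive. We avoid this obstacle as HBG do, by letting the agent announce the next levels. For POMDPs, Carr et al. (2023) use belief supports to enforce probability-one specifications.

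**State augmentation techniques.** Budgets are a standard device for constrained MDPs (Carrara et al. 2019), and so is rounding them (McMahan 2025). For $w=1$ our upper bound amounts to such a rounding, and the new construction is needed for $w\ge2$. The linear levels that we compare against are the $\alpha$-vectors of Smallwood and Sondik (1973). Our square-root saving resembles the one in the approximation of convex bodies by polytopes (Dudley 1974), but Theorem 3 shows that linear levels cannot deliver it here.

**Finite memory in POMDPs.** Finite-memory policies approximate the long-run average value, and hence the minimal risk (Chatterjee, Saona and Ziliotto 2022; see also Chakraborty et al. 2026). Doubly exponential time scales appear in Condon and Lipton (1989) and Chatterjee et al. (2015), and our Lemma 1 is an auxiliary estimate of that kind. Kutay, Eryilmaz and Shroff (2026) study the loss caused by limiting a controller's memory. These works concern one policy for one objective. A shield must contain a good policy for every reward, and every combination of the choices it offers must be safe.

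## 2 Preliminaries

**Partially observable MDPs.** A finite POMDP $\mathcal M$ consists of:

- finite sets $S$ of states and $\mathrm{Obs}$ of observations, and a map assigning an observation to each state;
- a finite nonempty set $A(o)$ of actions for each observation $o$;
- transition probabilities $P(s,a,s')$, whose least positive value is denoted $p_{\min}$;
- a set $U\subseteq S$ of unsafe states, and an initial state $s_{init}\notin U$, with observation $o_0$.

Unsafe states need not be absorbing or recognisable from observations. Let $S_o$ be the set of safe states with observation $o$, and let $w=\max_o|S_o|$. By adding unreachable absorbing safe states, we assume that $|S_o|=w$ for all $o$.

A *history* of length $|h|=t$ is a word $h=o_0a_0\cdots o_t$. A *policy* maps each history, including those of probability zero, to a distribution over actions.

**Reinforcement Learning.** Fix $\gamma\in(0,1)$. A *reward* $R$ maps finite paths $s_0a_0\cdots s_ta_t$ to $[0,1]$. It is *Markovian* if it depends only on $(s_t,a_t)$. The state rewards of HBG are Markovian after rescaling. The return of a policy is
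$$J_R(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_0a_0\cdots s_ta_t).$$

**Probabilistic reachability goals.** Let $\mathrm{risk}(\pi)$ be the probability that $\pi$ ever visits $U$. A *mass* at $o$ is a vector $\mu\in\mathbb R_{\ge0}^{S_o}$. We write $|\mu|$ for the sum of its entries, $\sqrt\mu$ for its entrywise square root, and $\|\cdot\|$ for the Euclidean norm. The unit mass on $s_{init}$ is $\mu_0$. For $a\in A(o)$ and $s'\in S_{o'}$, put
$$d_a(\mu)=\sum_s\mu(s)P(s,a,U),\qquad \mu^{a,o'}(s')=\sum_s\mu(s)P(s,a,s').$$
Thus $d_a(\mu)+\sum_{o'}|\mu^{a,o'}|=|\mu|$. The mass that is still safe after a history is given by $\mu_{o_0}=\mu_0$ and $\mu_{hao'}=\mu_h^{a,o'}$.

For a deterministic policy $\pi$, the *risk vector* $r_h\in[0,1]^{S_o}$ lists the probabilities of reaching $U$ when $\pi$ is continued after $h$ from each state of $S_o$. With $a=\pi(h)$,
$$\langle r_h,\mu\rangle=d_a(\mu)+\sum_{o'}\langle r_{hao'},\mu^{a,o'}\rangle\quad\text{for all }\mu.\tag{1}$$
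Finally, $\beta_{\mathcal M}(\mu)$ is the infimum, over policies, of the total mass that reaches $U$ when starting from $\mu$.

## 3 Probabilistic Shielding

### 3.1 Problem Statement

Fix a threshold $p$, and call a policy *safe* if its risk is at most $p$. The Reachability-Constrained Optimization Problem of HBG asks for a safe policy of maximal return. Since we prove lower bounds, we use a broad notion of shield.

**Definition 1 (Shields).** A shield has a set $L_o$ of *levels* for each observation $o$. It has a nonempty set of *openings*, which are distributions on $L_{o_0}$. Each level in $L_o$ has a nonempty set of *moves*, which are distributions on pairs $(a,\alpha)\in A(o)\times\prod_{o'}L_{o'}$. The *size* of the shield is $\max_o|L_o|$.

An *agent* picks an opening, from which the first level is drawn. At each step it picks a move of the current level. A pair $(a,\alpha)$ is drawn from that move, $a$ is executed, and the level becomes $\alpha(o')$, where $o'$ is the new observation. The agent may randomise and may use everything it has seen. All these distributions are finitely supported, but the sets of moves and openings may be infinite. The shield of HBG has this form, with $L_s=[\beta(s),1]$.

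**Definition 2 (Safety and optimality).** A shield is *safe* if every agent has risk at most $p$. It is *$\varepsilon$-optimal* if, for every reward $R$ and every safe policy $\pi$, some agent has return at least $J_R(\pi)-\varepsilon/(1-\gamma)$.

We seek a safe $\varepsilon$-optimal shield of least size.

### 3.2 Method Overview

Under partial observation, the direct analogue of a safety level is a vector $r\in[0,1]^w$ holding one budget per hidden state. It promises that a mass $\mu$ will lose at most $\langle r,\mu\rangle$. Rounding such vectors gives about $\varepsilon^{-w}$ levels.

We instead use curved promises of the form
$$f_{y,z}(\mu)=y|\mu|-\langle z,\sqrt\mu\rangle^2,\qquad y\in\mathbb R,\ z\in\mathbb R^w.\tag{2}$$
The vector $z$ lies near a sphere, so it has $w-1$ degrees of freedom. An error of order $\sqrt\varepsilon$ in $z$ can be absorbed by giving up a constant amount of curvature and raising $y$ by order $\varepsilon$. Only $y$ needs precision $\varepsilon$, which gives the exponent $(w-1)/2+1$. The form (2) is chosen because transitions and observations do not amplify its curvature (Lemma 2).

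Rounding can be repeated only finitely often, while the constraint has an infinite horizon. We therefore finish with levels that need no rounding. Let $(W_o)$ be the largest family of collections of subsets $X\subseteq S_o$ with the following property: each $X\in W_o$ has an action under which no successor of $X$ is unsafe and, for every $o'$, the set of successors of $X$ in $S_{o'}$ belongs to $W_{o'}$. Note that $\emptyset\in W_o$. For masses $\mu$ at $o$, define
$$(\mathcal B\varphi)(\mu)=\min_{a\in A(o)}\Big[d_a(\mu)+\sum_{o'}\varphi(\mu^{a,o'})\Big],\qquad u_0(\mu)=\min_{X\in W_o}\mu(S_o\setminus X),\qquad u_k=\mathcal B^ku_0 .$$
Let $\tau(\delta)$ be the least $k$ such that $u_k(\mu)\le\beta_{\mathcal M}(\mu)+\delta|\mu|$ for all masses $\mu$. Lemma 1 shows that, for $\delta\in(0,1)$,
$$\tau(\delta)\le N\big\lceil w\,p_{\min}^{-N}\ln(1/\delta)\big\rceil,\qquad N=|\mathrm{Obs}|\,2^w.\tag{3}$$

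### 3.3 The Shield: Safety and Optimality Guarantees

Let $\mathcal F=(\mathcal F_o)$, where $\mathcal F_o$ is a set of nonnegative functions on the masses at $o$. A pair $(a,\alpha)\in A(o)\times\prod_{o'}\mathcal F_{o'}$ is *coherent* at $f\in\mathcal F_o$ if
$$d_a(\mu)+\sum_{o'}\alpha(o')(\mu^{a,o'})\le f(\mu)\quad\text{for every mass }\mu\text{ at }o.\tag{4}$$
A subfamily is *closed* if each of its members has a coherent pair whose $\alpha$ takes values in the subfamily. Unions of closed subfamilies are closed, so there is a largest one, $\mathcal F^*$.

**Definition 3 (The shield).** The shield $\mathrm{Sh}^{\le p}(\mathcal F)$ has

- levels $L_o=\mathcal F^*_o$;
- as moves at $f$, the point masses on the pairs that are coherent at $f$ and take values in $\mathcal F^*$;
- as openings, the point masses on levels $f$ with $f(\mu_0)\le p$ and, whenever $f(\mu_0)<p<f'(\mu_0)$, the distribution on $\{f,f'\}$ whose mean value at $\mu_0$ is $p$.

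It is defined whenever it has at least one opening.

**Theorem 1 (Safety guarantee).** *An agent started at a level $f$ with mass $\mu$ sends mass at most $f(\mu)$ to $U$. In particular, $\mathrm{Sh}^{\le p}(\mathcal F)$ is safe.*

**Assumption 1 (Slater's condition).** There is $\sigma>0$ with $\beta_{\mathcal M}(\mu_0)\le p-\sigma$.

**Theorem 2 (Optimality-preserving guarantees).** *Let $\mathcal M$ be a finite POMDP of width $w$.*

1. *If a safe policy exists and $\mathcal F$ consists of all functions $\langle r,\cdot\rangle$ with $r\in[0,1]^w$, then $\mathrm{Sh}^{\le p}(\mathcal F)$ is $0$-optimal.*
2. *Suppose that Assumption 1 holds. Let $\varepsilon\in(0,1)$, and let $T$ be an integer with*
$$T\ge\Big\lceil\frac{\ln(2/\varepsilon)}{1-\gamma}\Big\rceil+\tau(\sigma\varepsilon/8).$$
*There is a finite family $\mathcal F$ such that $\mathrm{Sh}^{\le p}(\mathcal F)$ is safe, is $\varepsilon$-optimal, and has size at most*
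$$C^w\,T^{(3w+1)/2}\,(\sigma\varepsilon)^{-(w+1)/2},$$
*where $C$ is an absolute constant.*

By (3), for fixed $\mathcal M$, $p$ and $\gamma$ one can take $T=O(\log(2/\varepsilon))$. The size is then $\tilde O(\varepsilon^{-(w+1)/2})$. The next theorem shows that this exponent cannot be improved.

**Theorem 3 (Optimality of the exponent).** *Fix $w\ge1$ and $\gamma$, and let $p=1/2$. The following hold as $\varepsilon\to0$. All the POMDPs have width $w$ and satisfy Assumption 1 with $\sigma=1/2$.*

1. *For each $\varepsilon$ there is a POMDP with four observations and $\tau\equiv0$ in which every safe $\varepsilon$-optimal shield has size $\Omega(\varepsilon^{-(w+1)/2})$. This holds even if optimality is required only for Markovian rewards.*
2. *In the same POMDP, every $\varepsilon$-optimal shield $\mathrm{Sh}^{\le p}(\mathcal F)$ with linear levels has size $\Omega(\varepsilon^{-w})$.*
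3. *For each $\zeta>0$ there is a single POMDP, independent of $\varepsilon$, in which every safe $\varepsilon$-optimal shield has size $\Omega(\varepsilon^{-(w+1)/2+\zeta})$.*

The bound (3) is doubly exponential in $w$, and part 2 of Theorem 2 uses Assumption 1. Both features are necessary.

**Theorem 4 (Width and Slater's condition).**

1. *For every even $n\ge4$ there is a POMDP with width $9n+1$, five observations and $p_{\min}=1/(4n)$, satisfying Assumption 1 with $p=1/8$ and $\sigma=1/16$, in which every safe shield has size at least $2^{2^{n/2}-4}$.*
2. *There are a POMDP of width $2$ and a threshold for which a safe policy exists but no safe shield has finite size.*

**Discussion.** On the POMDPs of Theorem 3(1), the upper and lower bounds differ by a polylogarithmic factor. On those of Theorem 4(1), the least size is $2^{2^{\Theta(w)}}$ for fixed $\varepsilon$ and $\gamma$. We do not claim that the dependence on $\sigma$ or $T$ is optimal.

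The shield of Theorem 2(2) has finitely many moves and openings, and it uses randomness only in the opening. If $\mathcal M$ is an MDP, the shielded system is a finite MDP, so each Markovian reward has a memoryless deterministic optimal agent. Together with Theorem 2, this gives a counterpart of each of the three parts of the HBG theorem.

## 4 Implementation

Assume that all inputs are rational. A valid $\sigma$ is found by computing $u_k(\mu_0)$ until it falls below $p$, and a valid $T$ is then given by (3).

**Algorithm 1 (Finite probabilistic shielding).**

1. Compute $(W_o)$ by repeatedly deleting sets that violate its defining property.
2. List the finite family $\mathcal F$ of Appendix A.2.
3. Determine the coherent pairs.
4. Repeatedly delete functions that have no coherent pair among the remaining functions. This leaves $\mathcal F^*$.
5. Run any RL algorithm in $\mathrm{Sh}^{\le p}(\mathcal F)$.

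The members of $\mathcal F$ have rational parameters. Nonnegativity and condition (4) are therefore first-order sentences over the reals, and are decidable. For fixed $\mathcal M$, these sentences have a bounded number of variables and bounded degree. So for fixed $\mathcal M$, $p$ and $\gamma$, steps 1 to 4 take time polynomial in $1/\varepsilon$. The number of moves can be exponential in the number of observations. At run time the shield only consults a table, and it never computes a belief.

## 5 Conclusion

Exact probabilistic safety and near-optimality for all rewards can be obtained from a finite shield in every finite POMDP that satisfies Slater's condition. The optimal exponent for its size is $(w+1)/2$, and for $w\ge2$ linear levels do not attain it. Our results are theoretical, and we have not evaluated how quickly agents learn inside these shields.

## A Appendix

### A.1 Proof of Theorem 1

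Draw all of the agent's random choices in advance, and condition on them and on the first level $f$. The agent then follows a deterministic policy $\pi$ and assigns a level $f_h$ to each history consistent with $\pi$. Let $\mu_h$ be the masses obtained from the starting mass $\mu$. Summing over these histories, put
$$\Phi_t=\sum_{|h|<t}d_{\pi(h)}(\mu_h)+\sum_{|h|=t}f_h(\mu_h).\tag{5}$$
By (4), $\Phi_{t+1}\le\Phi_t\le\Phi_0=f(\mu)$. The second sum is nonnegative, and the first increases to the total mass that reaches $U$. This proves the first claim. The second follows by averaging, since every opening satisfies $\mathbb E f(\mu_0)\le p$. ∎

### A.2 Proof of Theorem 2

We need three lemmas. The first uses a standard argument for monotone concave operators (see Du 1990).

**Lemma 1.** *The functions $\mu\mapsto\mu(S_o\setminus X)$ with $X\in W_o$ form a closed family. The sequence $u_k$ decreases to $\beta_{\mathcal M}$, and (3) holds.*

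*Proof.* Under an action witnessing $X\in W_o$, all the mass on $X$ moves into the successor sets, which belong to $W$. So only mass outside $X$ can reach $U$ or the complements of those sets. This proves closedness, and also $\mathcal Bu_0\le u_0$. As $\mathcal B$ is monotone, $u_k$ is nonincreasing. Playing minimising actions for $k$ steps and witnessing actions afterwards shows that $\beta_{\mathcal M}\le u_k$.

Let $\ell_k=\mathcal B^k0$. This is the least risk within $k$ steps, so $\ell_k\le\beta_{\mathcal M}$. Let $W^0$ contain all subsets, and let $W^{j+1}$ contain those having an action with no unsafe successor and with all successor sets in $W^j$. This sequence decreases, and $W^N=W$.

We claim that if $X\notin W_o^j$ and $\mu\ge\xi$ on $X$, then $\ell_j(\mu)\ge\xi p_{\min}^j$. For $j=0$ there is nothing to prove. Suppose $X\notin W_o^{j+1}$, and take any action $a$. Either $d_a(\mu)\ge\xi p_{\min}$, or some successor set lies outside $W^j_{o'}$, and $\mu^{a,o'}\ge\xi p_{\min}$ on that set. The claim follows by induction.

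Suppose $u_0(\mu)>0$, and let $X=\{s:\mu(s)\ge u_0(\mu)/w\}$. Then $\mu(S_o\setminus X)<u_0(\mu)$, so $X\notin W_o$. Hence $\ell_N\ge c\,u_0$, where $c=p_{\min}^N/w$.

The operator $\mathcal B^N$ is monotone and concave. So if $\ell_{jN}\ge\theta u_{jN}$ with $\theta\in[0,1]$, then
$$\ell_{(j+1)N}\ge\theta u_{(j+1)N}+(1-\theta)\ell_N\ge\big(\theta+(1-\theta)c\big)u_{(j+1)N}.$$
Starting from $\theta=0$, we obtain
$$u_{jN}(\mu)-\ell_{jN}(\mu)\le(1-c)^ju_{jN}(\mu)\le e^{-cj}|\mu|.$$
This gives the convergence and (3). ∎

For a nonnegative unit vector $v$, define
$$D(\mu,v)=|\mu|-\langle v,\sqrt\mu\rangle^2=\min_{\lambda\in\mathbb R}\|\sqrt\mu-\lambda v\|^2 .$$
Write $v^2$ for the entrywise square of $v$. The next lemma is a conditional form of the classical data-processing inequality for the Hellinger distance.

**Lemma 2.** *Let $v$ and $(v_{o'})$ be nonnegative unit vectors such that each $\sqrt{(v^2)^{a,o'}}$ is a multiple, possibly zero, of $v_{o'}$. Then, for every mass $\mu$,*
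$$\sum_{o'}D(\mu^{a,o'},v_{o'})\le D(\mu,v).$$

*Proof.* Put $\nu=\langle v,\sqrt\mu\rangle^2v^2$, so that $D(\mu,v)=\|\sqrt\mu-\sqrt\nu\|^2$. For $s'\in S_{o'}$, the reverse triangle inequality for the Euclidean seminorm with weights $P(\cdot,a,s')$ gives
$$\Big(\sqrt{\mu^{a,o'}(s')}-\sqrt{\nu^{a,o'}(s')}\Big)^2\le\sum_sP(s,a,s')\Big(\sqrt{\mu(s)}-\sqrt{\nu(s)}\Big)^2 .$$
Summing over all safe $s'$ yields $\sum_{o'}\|\sqrt{\mu^{a,o'}}-\sqrt{\nu^{a,o'}}\|^2\le D(\mu,v)$. Each term is at least $D(\mu^{a,o'},v_{o'})$, because $\sqrt{\nu^{a,o'}}$ is a multiple of $v_{o'}$. ∎

**Lemma 3 (Curved rounding).** *Let $\kappa\ge3$ and $0<\rho\le1$. There is a set $\mathcal G(\kappa,\rho)$ of at most $C_0^w\kappa^{w-1}\rho^{-(w+1)/2}$ functions of the form (2), with $C_0$ absolute, that has the following property. For every $r\in[0,1]^w$ and every nonnegative unit vector $v$, some $f\in\mathcal G(\kappa,\rho)$ satisfies, for all masses $\mu$,*
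$$(\kappa-3)D(\mu,v)\le f(\mu)-\langle r,\mu\rangle\le(\kappa+3)D(\mu,v)+3\rho|\mu| .$$

*Proof.* Put $\eta=\frac13\sqrt{\rho/\kappa}$. Take a cubic lattice with a rational spacing in $[\eta/\sqrt w,\,2\eta/\sqrt w]$, so that every point of $\mathbb R^w$ is within $\eta$ of it. Let $\mathcal G(\kappa,\rho)$ consist of the functions $f_{y,z}$ for which

- $y$ is a multiple of $\rho$ in $[\kappa-2,\kappa+4]$, and
- $z$ is a lattice point within $\eta$ of the sphere of radius $\sqrt\kappa$ about the origin.

There are at most $7/\rho$ values of $y$. The lattice cubes centred at the points $z$ lie within $2\eta$ of the sphere. That shell has volume at most $4\eta wV_w(\sqrt\kappa+2\eta)^{w-1}$, where $V_w\le(2\pi e/w)^{w/2}$ is the volume of the unit ball. Hence the number of points $z$ is at most $4w(2\pi e)^{w/2}(3\kappa/\sqrt\rho+2)^{w-1}$. This proves the size bound.

Now fix $r$ and $v$. We first choose an unrounded vector $z_*$. Put
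$$\bar r=\sum_ir_iv_i^2,\qquad g_i=(r_i-\bar r)v_i .$$
Then $g\perp v$. Also $\|g\|^2\le1/4$, since it is the variance of a $[0,1]$-valued variable. Let $\lambda$ be the largest positive solution of $\lambda^2+\|g\|^2/\lambda^2=\kappa$. Then $\lambda^2\ge\kappa/2$, so $\|g\|^2/\lambda^2\le1/6$ and $\lambda^2\in[\kappa-1/6,\kappa]$. The vector $z_*=\lambda v-g/\lambda$ has norm $\sqrt\kappa$.

By homogeneity it suffices to consider $|\mu|=1$. Write $\psi=\sqrt\mu=cv+x$ with $x\perp v$, and $D=D(\mu,v)=\|x\|^2=1-c^2$. Then
$$\langle r,\mu\rangle=\bar r+2c\langle g,x\rangle+\sum_i(r_i-\bar r)x_i^2,$$
$$\langle z_*,\psi\rangle^2=\lambda^2(1-D)-2c\langle g,x\rangle+\langle g,x\rangle^2/\lambda^2 .$$
The terms $2c\langle g,x\rangle$ cancel in the sum, and therefore
$$\bar r+\lambda^2-\langle z_*,\psi\rangle^2-\langle r,\mu\rangle=\lambda^2D-\sum_i(r_i-\bar r)x_i^2-\frac{\langle g,x\rangle^2}{\lambda^2}\in\big[(\kappa-2)D,\ (\kappa+2)D\big].\tag{6}$$

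Next we round. Choose a lattice point $z$ with $\|z-z_*\|\le\eta$. The matrix $\Gamma=zz^\top-z_*z_*^\top$ has operator norm at most $\eta(2\sqrt\kappa+\eta)\le\sqrt\rho$. The matrix $\psi\psi^\top-vv^\top$ has trace norm $2\sqrt D$, its only possible nonzero eigenvalues being $\pm\sqrt D$. Hence
$$|\psi^\top\Gamma\psi-v^\top\Gamma v|\le2\sqrt{\rho D}\le\rho+D.\tag{7}$$
Let $y_0=\bar r+\lambda^2+v^\top\Gamma v$, which does not depend on $\mu$. By (6) and (7),
$$(\kappa-3)D-\rho\le y_0-\langle z,\psi\rangle^2-\langle r,\mu\rangle\le(\kappa+3)D+\rho .$$
Take a multiple $y$ of $\rho$ in $[y_0+\rho,\,y_0+2\rho]$. It lies in $[\kappa-2,\kappa+4]$, and $f_{y,z}$ has the required property. ∎

**Two observations on mixtures.**

(a) Every policy has the same risk and return as a finite mixture of deterministic policies. Indeed, drawing its random choices in advance expresses the pair (risk, return) as the mean of a bounded random vector in $\mathbb R^2$. Such a mean lies in the convex hull of the values of the vector.

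(b) Every finitely supported distribution on $\mathcal F^*_{o_0}$ with $\mathbb Ef(\mu_0)\le p$ is a mixture of openings. Indeed, on a finite set of levels these distributions form a simplex cut by a half-space, whose vertices are openings.

**Proof of part 1.** By (1), the risk vectors of deterministic policies form a closed family. An agent can therefore follow any deterministic policy forever, starting from a level whose value at $\mu_0$ is the risk of that policy. Apply (a) and (b). If several policies of the mixture have the same first level, the agent follows the one with the largest return.

**Proof of part 2.** Put
$$H=\Big\lceil\frac{\ln(2/\varepsilon)}{1-\gamma}\Big\rceil,\qquad\delta=\frac{\sigma\varepsilon}8,\qquad\rho=\frac{\delta}{3T}.$$
Let $\mathcal F_o$ consist of

- the functions $\mu\mapsto\mu(S_o\setminus X)$ with $X\in W_o$, and
- the nonnegative functions of the form $\mu\mapsto f(\mu)+3\rho j|\mu|$, with $0\le j<T$ and $f\in\mathcal G(6j+3,\rho)$.

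By Lemma 3, $|\mathcal F_o|\le2^w+T\,C_0^w(6T)^{w-1}(3T/\delta)^{(w+1)/2}$, which gives the stated size. Safety follows from Theorem 1. Optimality, and the existence of an opening, rest on the following claim.

*Claim. For every deterministic policy $\pi$ there is $f\in\mathcal F^*_{o_0}$ with $f(\mu_0)\le\mathrm{risk}(\pi)+2\delta$ from which an agent can follow $\pi$ for $H$ steps.*

*Step 1: a finite tree.* For $|h|<H$, let $a_h=\pi(h)$. For $H\le|h|<T$, let $a_h$ attain the minimum in $(\mathcal Bu_{T-|h|-1})(\mu_h)$. Consider the tree of all histories of length at most $T$ that use these actions, including those of probability zero.

At a leaf $h$, choose a set $X$ attaining $u_0(\mu_h)$, and let $r_h$ be the indicator vector of its complement. Define $r_h\in[0,1]^w$ at the inner nodes by (1), with $a=a_h$. Backward induction gives $\langle r_h,\mu_h\rangle=u_{T-|h|}(\mu_h)$ for $|h|\ge H$. Since $T-H\ge\tau(\delta)$ and $\sum_{|h|=H}|\mu_h|\le1$,
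$$\langle r_{o_0},\mu_0\rangle\le\sum_{|h|<H}d_{a_h}(\mu_h)+\sum_{|h|=H}\beta_{\mathcal M}(\mu_h)+\delta\le\mathrm{risk}(\pi)+\delta.\tag{8}$$

*Step 2: levels on the tree.* Let $v_{o_0}=\sqrt{\mu_0}$. Let $v_{ha_ho'}$ be the normalisation of $\sqrt{(v_h^2)^{a_h,o'}}$, or any nonnegative unit vector if that vector is zero. For $j\ge0$, put
$$G_h^j(\mu)=\langle r_h,\mu\rangle+j\big(6D(\mu,v_h)+3\rho|\mu|\big)\ge0 .$$
By (1), Lemma 2 and $\sum_{o'}|\mu^{a_h,o'}|\le|\mu|$,
$$d_{a_h}(\mu)+\sum_{o'}G^j_{ha_ho'}(\mu^{a_h,o'})\le G_h^j(\mu)\quad\text{for all }\mu.\tag{9}$$
At a leaf, let $f_h=G_h^0$, which belongs to the closed family of Lemma 1. At an inner node, let $j=T-|h|-1$. Apply Lemma 3 to $r_h$ and $v_h$ with $\kappa=6j+3$, and add $3\rho j|\mu|$. This gives $f_h\in\mathcal F$ with
$$G_h^j\le f_h\le G_h^{j+1}.$$
Every child $h'$ of $h$ then satisfies $f_{h'}\le G^j_{h'}$. So (9) shows that the pair $(a_h,\ o'\mapsto f_{ha_ho'})$ is coherent at $f_h$.

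The functions $f_h$ and the family of Lemma 1 together form a closed family, so all of them are levels. An agent that plays these pairs follows $\pi$ for $H$ steps. Finally, $D(\mu_0,v_{o_0})=0$, so by (8),
$$f_{o_0}(\mu_0)\le G^T_{o_0}(\mu_0)=\langle r_{o_0},\mu_0\rangle+3\rho T\le\mathrm{risk}(\pi)+2\delta .$$
This proves the claim.

*Step 3: conclusion.* Let $R$ be a reward and $\pi$ a safe policy. By Assumption 1, some policy $\pi_0$ has risk at most $p-\sigma/2$. Follow $\pi_0$ with probability $\varepsilon/2$, and $\pi$ otherwise. This mixture has risk at most $p-2\delta$ and return at least $J_R(\pi)-\frac{\varepsilon}{2(1-\gamma)}$.

By (a), replace it with a finite mixture of deterministic policies, and apply the claim to each of them. The resulting distribution of first levels has $\mathbb Ef(\mu_0)\le p$, so by (b) an agent can realise it. From each first level, the agent follows the best of the associated policies for $H$ steps. This loses at most a further $\frac{\gamma^H}{1-\gamma}\le\frac{\varepsilon}{2(1-\gamma)}$. ∎

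### A.3 Proof of Theorem 3

The proof is a fooling-set argument, as in communication complexity. Let $p=1/2$, and let $o_*$ be an observation whose safe states are $1,\dots,w$. Let $b$ be a probability vector with all $b_i\ge1/(2w)$, and let $r\in[0,1]^w$.

A *$(b,r)$-test* is a deterministic policy with risk exactly $1/2$ that has a history $h_*$ ending in $o_*$, of probability $1/2$, with $\mu_{h_*}=b/2$ and $r_{h_*}=r$. A shield *passes the test with error $\eta$* if some agent plays the test's action at every step with probability at least $1-\eta$.

For $m\in L_{o_*}$, let $F_m(b')$ be the supremum of the risk over all agents started at level $m$ with state distribution $b'$.

**Lemma 4.** *If a safe shield passes a $(b,r)$-test with error $\eta\le1/4$, then some $m\in L_{o_*}$ satisfies*
$$F_m(b)\le\langle b,r\rangle+8\eta,\qquad F_m(b')\ge\langle b',r\rangle-16w\eta\quad\text{for all probability vectors }b'.\tag{10}$$
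*If the shield is $\mathrm{Sh}^{\le p}(\mathcal F)$ with linear levels, the same holds with the function $m$ itself in place of $F_m$.*

*Proof.* Couple the passing agent with the test until their first disagreement. This shows that the agent has risk at least $1/2-\eta$, and that the event $E$ that it produces $h_*$ has probability at least $1/2-\eta\ge1/4$.

On $E$, let $\omega$ denote everything the agent has seen up to time $|h_*|$. Levels and moves are generated from the history and independent randomness. So, given $\omega$, no unsafe state has been visited and the current state has law $b$. Let $m_\omega$ be the current level, $r_\omega$ the risk vector of the agent's continuation, and $e_\omega$ the conditional probability of a later disagreement. Coupling from each state $i$ gives
$$\sum_ib_i|r_\omega(i)-r_i|\le e_\omega,\qquad\text{and}\qquad\mathbb E[\mathbf 1_Ee_\omega]\le\eta .$$

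Put $\Delta_\omega=F_{m_\omega}(b)-\langle b,r_\omega\rangle\ge0$. After each $\omega$, replace the continuation by one that nearly attains $F_{m_\omega}(b)$. This raises the risk by an amount arbitrarily close to $\mathbb E[\mathbf 1_E\Delta_\omega]$. Since the shield is safe, $\mathbb E[\mathbf 1_E\Delta_\omega]\le\eta$.

Hence some $\omega$ has $e_\omega+\Delta_\omega\le8\eta$. For $m=m_\omega$ we get $F_m(b)\le\langle b,r\rangle+e_\omega+\Delta_\omega$, which gives the first inequality. The second follows from $F_m(b')\ge\langle b',r_\omega\rangle$ and $\|r_\omega-r\|_\infty\le2we_\omega\le16w\eta$.

For linear levels, put $\Delta_\omega=m_\omega(b)-\langle b,r_\omega\rangle$ instead. Theorem 1 gives $m_\omega(b')\ge\langle b',r_\omega\rangle$ for all $b'$. Take $t=|h_*|$ in (5). The difference between $\Phi_t$ and the risk is $\sum_{|h|=t}\big(f_h(\mu_h)-\langle r_h,\mu_h\rangle\big)$. Its terms are nonnegative, and its expectation is at most $p-(1/2-\eta)=\eta$. The term for $h_*$ has expectation $\mathbb E[\mathbf 1_E\Delta_\omega]$, which is therefore at most $\eta$. The rest of the argument is unchanged. ∎

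**The fooling set.** Let $k$ be a multiple of $2w$, and suppose that
$$\eta\le\frac1{100w^2k^2}.\tag{11}$$
Let $B_k$ be the set of probability vectors whose entries are multiples of $1/k$ and are at least $1/(2w)$. Then $|B_k|=\binom{k/2+w-1}{w-1}=\Omega(k^{w-1})$. Let $V_k=\{0,\frac1{3k^2},\frac2{3k^2},\dots,1\}^w$.

For $b\in B_k$ and $y\in\{1/k^2,2/k^2,\dots,1\}$, define a shifted Brier (1950) score
$$r^{b,y}_i=\frac{y+\|\mathbf e_i-b\|^2}{3},$$
where $\mathbf e_i$ is the $i$-th basis vector. The vector $r^{b,y}$ lies in $V_k\cap(0,1)^w$. Expanding the squares gives
$$\langle b,\ r^{b',y'}-r^{b,y}\rangle=\frac{y'-y+\|b-b'\|^2}{3}.\tag{12}$$

Suppose that Lemma 4 gives the same level for a $(b,r^{b,y})$-test and a $(b',r^{b',y'})$-test, where $(b,y)\ne(b',y')$ and $y'\ge y$. By (10) and (11), the left side of (12) is at most $24w\eta<1/(3k^2)$. The right side is at least $1/(3k^2)$, a contradiction. So **tests with distinct pairs $(b,y)$ require distinct levels.**

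**Part 1.** The POMDP has an initial state, states $1,\dots,w$ with the common observation $o_*$, a safe sink and an unsafe sink. The initial state and each sink have their own observations. Each sink has a single action, and elsewhere the actions are the pairs $(b,r)\in B_k\times V_k$.

- From $s_{init}$, the action $(b,r)$ leads to state $i$ with probability $b_i/2$, to the unsafe sink with probability $(1-\langle b,r\rangle)/2$, and otherwise to the safe sink.
- From state $i$, it leads to the unsafe sink with probability $r_i$, and otherwise to the safe sink.

Playing $r=(1,\dots,1)$ and then $r=0$ has risk zero. Thus $u_0\equiv0$ and $\tau\equiv0$, and we may take $\sigma=1/2$.

Playing $(b,r)$ twice is a $(b,r)$-test. Give reward $1$ to this action and to the sinks, and $0$ otherwise. The test earns $1/(1-\gamma)$, and any disagreement with it costs at least $\gamma$. So an $\varepsilon$-optimal shield passes every such test with error $\eta=\varepsilon/(\gamma(1-\gamma))$.

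Take the largest multiple $k$ of $2w$ satisfying (11), so that $k=\Theta(\varepsilon^{-1/2})$. Then
$$|L_{o_*}|\ge k^2|B_k|=\Omega(k^{w+1})=\Omega(\varepsilon^{-(w+1)/2}).$$

**Part 2.** Let $b$ be uniform and let $r\in V_k$. Lemma 4 gives a level $\langle\lambda,\cdot\rangle$ with $\lambda_i\ge r_i-16w\eta$ for all $i$ and $\sum_i(\lambda_i-r_i)\le8w\eta$. It follows that $\|\lambda-r\|_\infty\le16w^2\eta<1/(6k^2)$. Distinct vectors $r$ therefore need distinct levels, and $|V_k|=\Omega(\varepsilon^{-w})$.

**Part 3.** We let the agent enter the actions of part 1 digit by digit, in a base $q$ that is a multiple of $6w$. Besides $s_{init}$ and the two sinks, the POMDP has an observed *spending* state, $w$ *writing* states with one common observation, and $w$ *reading* states with observation $o_*$.

- The only action at $s_{init}$ leads to the spending state or to the first writing state, each with probability $1/2$.
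- In a writing state, an action $c\in\mathbb Z_{\ge0}^w$ with sum $q-1$ keeps the state with probability $1/q$, and resets it to writing state $j$ with probability $c_j/q$. The action *go* leads to the reading state with the same index with probability $1/2$, and otherwise to a uniformly random reading state.
- In reading state $i$, an action $c\in\{0,\dots,q-1\}^w$ keeps the state with probability $1/q$, leads to the unsafe sink with probability $c_i/q$, and otherwise leads to the safe sink. The action *stop* leads to the safe sink.
- The spending state behaves like a reading state, with a single digit as its action.

Stopping at once has risk zero, so $\sigma=1/2$. In a reading or spending state, playing digits $c_1,\dots,c_n$ and then stopping has risk $\sum_tc_tq^{-t}$.

Let $k=2wq^n$. After $n$ writing actions $c_1,\dots,c_n$, the index has law $q^{-n}\mathbf e_1+\sum_tc_tq^{-(n-t+1)}$. After *go*, its law is some $b\in B_k$. Distinct words give distinct vectors $b$, and there are $\binom{q+w-2}{w-1}^n\ge\big(q^{w-1}/(w-1)!\big)^n$ words.

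For each such $b$ and each $y$, put $r=r^{b,y}$. The entries of $r$ have at most $2n+2$ digits, because $3k^2$ divides $q^{2n+2}$. The number $1-\langle b,r\rangle\in(0,1)$ has at most $3n+3$ digits, because $3k^3$ divides $q^{3n+3}$. Consider the policy that enters $1-\langle b,r\rangle$ in the spending state, and that writes $b$ and then enters $r$ in the other branch. It is a $(b,r)$-test, and it reaches a sink within $3n+5$ steps.

Give reward $1$ as long as all actions so far agree with this test. An $\varepsilon$-optimal shield then passes the test with error $\eta=\varepsilon\gamma^{-(3n+4)}$. The largest $n$ satisfying (11) is
$$n=\frac{\ln(1/\varepsilon)}{2\ln q+3\ln(1/\gamma)}-O(1),$$
and the shield has size at least $\big(q^{w+1}/(w-1)!\big)^n$. The resulting exponent of $1/\varepsilon$ is
$$\frac{(w+1)\ln q-\ln((w-1)!)}{2\ln q+3\ln(1/\gamma)},$$
which tends to $(w+1)/2$ as $q\to\infty$. ∎

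### A.4 Proof of Theorem 4

Fixing one opening and one move per level turns a safe shield into a safe randomised controller whose memory states are the levels. It suffices to bound the memory of such controllers.

**Part 1.** We force the controller to detect a doubly exponentially small bias. That this requires much memory is the phenomenon studied by Hellman and Cover (1970). We analyse it with spanning forests, in the manner of Leighton and Rivest (1986).

*The POMDP.* The observations are $0$, $1$, and one each for $s_{init}$, a safe sink and an unsafe sink. At observations $0$ and $1$, the actions are the *letters* $1,\dots,n+1$ and two *guesses* $g_0,g_1$. A *round* is a block of letters ending at the next occurrence of $n+1$. Letters $i\le n$ produce observation $0$ unless they lead to a sink. Each of the following $9n+1$ states has one copy for each of the observations $0$ and $1$.

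- *Timer states* $z\in\{1,\dots,n+1\}$. The letter $i=z$ leads to the unsafe sink. A letter $i>z$ sets $z:=i$. A letter $i<z$ keeps $z$ with probability $1/8$, and otherwise sets $z:=i$. The letter $n+1$ produces a fair bit as its observation. Both guesses lead to the safe sink.
- *Coin states* $(\theta,j,x,\phi)$, where $j\in\{1,\dots,n\}$ and the other entries are bits. The letter $j$ requires $x=0$ and sets $x:=1$. A letter $i>j$ requires $x=1$ and sets $x:=0$. A failed requirement leads to the unsafe sink. Each letter $i\le n$ sets $\phi:=0$ with probability $1/2$. The letter $n+1$ produces observation $\theta$ if $\phi=1$ and a fair bit otherwise, and then sets $\phi:=1$. The guess $g_\theta$ leads to the safe sink, and the other guess to the unsafe sink.

The only action at $s_{init}$ produces observation $0$. It leads with probability $1/2$ to the timer state $n+1$, and otherwise to $(\theta,j,0,1)$ with $\theta$ and $j$ uniform and independent. In the coin states, the bit observed after a round of length $\ell$ equals $\theta$ with probability $1/2+2^{-\ell}$.

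*Slater's condition.* Let $Z_1=1$ and $Z_i=Z_{i-1}\,i\,Z_{i-1}$. The round consisting of $Z_n$ followed by $n+1$ has length $L=2^n$. For each $j$, its letters equal to $j$ alternate with its letters greater than $j$, starting with $j$. So it meets every requirement of the coin states. It also fails in the timer only if $z$ stays at $n+1$ throughout, which has probability $8^{1-L}$.

Play this round $2\cdot4^L$ times and guess the majority of the bits observed at the ends of rounds. The timer fails with probability at most $16\cdot2^{-L}$. By Hoeffding's inequality, the guess is wrong with probability at most $e^{-4}$. Both numbers are below $1/16$.

*The lower bound.* Consider a safe controller with $K$ levels in total at observations $0$ and $1$. Run it in three experiments in which no letter leads to a sink. In $Q_*$, the bit after each round is fair. In $Q_\theta$, for $\theta\in\{0,1\}$, the bit after a round of length $\ell$ equals $\theta$ with probability $1/2+2^{-\ell}$. Until it reaches a sink, the real system follows $Q_*$ in the timer states, and follows $Q_\theta$ in the coin states, whatever $j$ is.

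Stop an experiment at the first guess, with outcome $g_0$ or $g_1$, or on completing a round of length less than $2^{n/2}$, with outcome *short*. If neither happens, the outcome is $\infty$.

If the outcome is $\infty$, the timer fails almost surely. To see this, note that any $2^{n+1}$ consecutive letters contain two equal letters with only smaller letters between them. (In a word without this pattern the largest letter occurs once, so by induction a word over $i$ letters without it has length less than $2^i$.) Each such window therefore causes failure with a conditional probability bounded away from zero.

If the outcome is *short*, the coin states fail for at least half of the values of $j$. Indeed, a round that meets the requirements for $j$ has as many letters equal to $j$ as letters greater than $j$. So a round that meets them for $t$ values of $j$ has length at least $2^t$.

Consequently,
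$$\frac18\ge\frac12Q_*(\infty)+\frac14\sum_{\theta\in\{0,1\}}\Big(Q_\theta(g_{1-\theta})+\frac12Q_\theta(\textit{short})\Big).\tag{13}$$

In each experiment, the levels at the starts of rounds, together with the four outcomes, form a finite Markov chain. A round that never ends is a transition to $\infty$. The three chains have the same initial law. Each transition probability under $Q_\theta$ is between $1-\xi$ and $1+\xi$ times its value under $Q_*$, where $\xi=2^{1-2^{n/2}}\le1/8$. In particular, the chains have the same graph. Merge into $\infty$ all levels from which no outcome is reachable.

We use the forest formula (Freidlin and Wentzell 1984, Chapter 6, §3). In a finite absorbing chain with $K'$ transient states, each absorption probability is a ratio of two polynomials in the transition probabilities. These polynomials are homogeneous of degree $K'$ and have nonnegative coefficients that do not depend on the probabilities.

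It follows that every outcome has $Q_\theta$-probability at least $1/\Lambda$ times its $Q_*$-probability, where $\Lambda=\big(\frac{1+\xi}{1-\xi}\big)^K$. The right side of (13) is then at least $1/(4\Lambda)$, so $\Lambda\ge2$. Since $\ln\frac{1+\xi}{1-\xi}\le\frac{16}7\xi$, we get $K\ge1/(4\xi)$. The size is at least $K/2\ge2^{2^{n/2}-4}$.

**Part 2.** The system draws a hidden fair bit. At each step, with probability $1/2$, it emits an independent signal that equals the bit with probability $2/3$. Otherwise it demands a final guess, and a wrong guess is unsafe. This POMDP has width $2$.

Let $p$ be the risk of guessing the majority signal, which is the minimal risk. Every finite signal sequence has positive probability. So a safe controller must guess the strict majority, whenever there is one, with probability one.

If there are finitely many levels, some level is reached with positive probability after both $1^k$ and $1^l$, for some $l\ge k+2$. Starting from that level, after the further signals $0^{k+1}$ and a demand, the controller must guess $0$ with probability one and must also guess $1$ with probability one. This is a contradiction. ∎
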